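\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Iterative Selection under Correlated Gaussian Increments:\\ A Majorizing Measure Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ centered, jointly Gaussian processes whose increments are independent across time but arbitrarily correlated across processes. They are thinned on a fixed schedule, and the aim is to maximize the expected final value of the last survivor. Greedy selection is optimal for i.i.d.\ processes, but under correlation it can lose an unbounded factor. We prove that the optimal value equals an explicit chaining functional, up to constants that do not depend on $N$, the schedule or the covariances. The functional measures its $m$-th scale in the canonical metric at the last time when at least $2^{2^m}$ processes are alive. Without intermediate eliminations the statement reduces to Talagrand's majorizing measure theorem, which our proof uses. We also give a randomized polynomial-time algorithm that, knowing the covariances, earns a universal constant fraction of the optimum. The main new step shows that a selection rule can profit from every stage while its survivors stay diverse enough for all later stages.
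\end{abstract}

\section{Related Work}

Yang \cite{yang} proved that when i.i.d.\ processes with independent increments are thinned on a fixed schedule, keeping the current leaders maximizes the expected final value. That model was motivated by speculative rejection for language models \cite{sun}. Gupta and Miescke \cite{gm} had earlier proved optimality of the same rule for independent populations from strongly unimodal exponential families. Both results rely on symmetry and independence among the candidates. Candidates that share a prefix or a set of features are correlated, and the leaders may then be near copies of one another. We ask how much iterative selection can achieve in that case, and how to achieve it.

If nothing is eliminated before the end, the value is the expected maximum of a Gaussian process. Talagrand's majorizing measure theorem \cite{tal87,talbook} determines it up to universal constants, and Borst, Dadush, Olver and Sinha \cite{bdos} treat that theorem algorithmically. Liu \cite{liu25} and Zadik \cite{zadik} give information-theoretic proofs. The result closest to ours is Liu's two-sided estimate \cite{liu26} for the value of an index that carries a bounded amount of information about a Gaussian vector. It involves one metric and one constraint. Our problem has many nested constraints, a different metric at each stage, and decisions that cannot use the future. Choosing a single shortlist is a submodular maximization problem \cite{nwf}, whereas here the number of shortlists is unbounded. We know of no earlier constant-factor characterization or algorithm for this setting.

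Several tools are borrowed. We measure information by maximal leakage \cite{iwk} and max-information \cite{dwork}. Our choice of labels is an energy increment argument in the spirit of Frieze and Kannan \cite{fk}, and our features use radii defined by volume, as in measured descent \cite{klmn}. The algorithm runs nested mirror descent, an approach to multistage stochastic programs developed by Lan and Zhou \cite{lz}; see also \cite{zj}.

\section{Problem Setting}

Let $N\ge2$, and let $X(t)=(X_x(t))_{x\in[N]}$, $t=0,\dots,T$, be a centered Gaussian process with $X(0)=0$. The vectors $X(t+1)-X(t)$ are independent. Their covariance matrices are known and arbitrary, and may change with $t$.

\begin{definition}[Iterative Selection Algorithm]
A \emph{schedule} consists of times $0=t_0<t_1<\dots<t_k=T$ and sizes $N=n_0\ge n_1\ge\dots\ge n_{k-1}\ge2$, $n_k=1$. An algorithm starts from $\Sigma_0=[N]$. During $(t_{j-1},t_j]$ it observes the processes in $\Sigma_{j-1}$, and at $t_j$ it keeps a subset $\Sigma_j\subset\Sigma_{j-1}$ of size $n_j$. It may randomize. Its \emph{value} is $\E X_{x_*}(T)$, where $\Sigma_k=\{x_*\}$. We write $\OPT$ for the supremum of the value over all algorithms.
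\end{definition}

This is the model of \cite{yang}, with the i.i.d.\ assumption replaced by joint normality.

\begin{example}[Failure of Greedy Selection]
Take two independent standard Gaussian random walks and two identical copies of each. Let $k=2$, $t_1=1$ and $n_1=2$. Greedy selection keeps both copies of the leader and earns $1/\sqrt\pi$. Keeping one copy of each walk earns $\sqrt{T/\pi}$.
\end{example}

The canonical pseudometric at time $t$ is $\rho_t(x,y)=\|X_x(t)-X_y(t)\|_{L^2}$. It is nondecreasing in $t$. Put $\Delta=\max_{x,y}\rho_T(x,y)$ and $N_m=2^{2^m}$ for $m\ge0$.

\begin{definition}[Selection Functional]
Let $s_m=\max\{t_j: j\ge1,\ n_{j-1}\ge N_m\}$, with $\max\emptyset=0$. This is the last time at which at least $N_m$ processes are observed, so $T=s_0\ge s_1\ge\cdots$. Define
\[
\gamma=\min_{(A_m)}\ \max_{x\in[N]}\ \sum_{m\ge0}2^{m/2}\,\rho_{s_m}(x,A_m),
\]
where the minimum is over nonempty sets $A_m\subset[N]$ with $|A_0|=1$ and $|A_m|\le N_m$.
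\end{definition}

The term $m=0$ gives $\gamma\ge\Delta/2$. When $k=1$, $\gamma$ is the usual net form of Talagrand's functional $\gamma_2([N],\rho_T)$. Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\section{Fractional Selection and Diversity}

We group the stages by the order of magnitude of $\log n_j$ and relax sets to probability vectors. The propositions of this section are proved in the appendix.

\begin{definition}[Levels]
Let $h=3+\max\{m:N_m\le N\}$. For $0\le m\le h$ put
\[
Z^m=X(s_m)-X(s_{m+1}),\qquad d_m(x,y)=\|Z^m_x-Z^m_y\|_{L^2},\qquad M_m=N_m^{1/4}.
\]
\end{definition}

The vectors $Z^m$ are independent, $X(s_m)=\sum_{l\ge m}Z^l$, and $d_m\le\rho_{s_m}\le\Delta$. \emph{Higher levels come earlier in time.} The top three vectors $Z^m$ vanish, and $N<M_h\le N^2$.

\begin{definition}[Fractional Selection]
A \emph{fractional selection} is a sequence $\nu_h,\dots,\nu_0,\nu_{-1}$ of random probability vectors on $[N]$. Each $\nu_m$ is a function of $(Z^l)_{l>m}$ and of independent randomness, and
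\[
\nu_{m-1}\le M_m\nu_m\quad\text{coordinatewise, for }0\le m\le h.
\]
Its value is $\E\ip{\nu_{-1}}{X(T)}$. Let $\Phi$ be the supremum of this value.
\end{definition}

Take $x,y$ with $\rho_T(x,y)=\Delta$. Keep $\nu_m$ uniform on $\{x,y\}$ for $m\ge0$, and let $\nu_{-1}$ put mass $M_0/2$ on the one that ends higher. The value is $(M_0-1)\Delta/\sqrt{2\pi}$, so
\begin{equation}\label{eq:diam}
\Delta\le C\Phi .
\end{equation}

\begin{proposition}[Rounding]\label{p:round}
A fractional selection of value $u\ge0$ yields an iterative selection algorithm of value at least $cu$, with polynomial overhead in running time.
\end{proposition}

\begin{proposition}[Chaining Bound]\label{p:upper}
$\OPT\le11\gamma$.
\end{proposition}

The next proposition is the core of the paper. For a single level it is a form of Sudakov's minoration. Its content is that the gains of all levels can be collected together, although the metrics $d_m$ are unrelated.

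\begin{proposition}[Simultaneous Minoration]\label{p:key}
Let $\mu$ be a probability vector on $[N]$, and let
\[
r_m(x)=\min\big\{r\ge0:\ \mu\{y:d_m(x,y)\le r\}\ge N_m^{-1/16}\big\}.
\]
Then $\sum_{m=0}^h2^{m/2}\int r_m\,d\mu\le C\Phi$.
\end{proposition}

The difficulty is that an early selection may leave survivors that are almost identical in a later metric. Losing even a fixed fraction of the later gains at each level would be too much. We therefore encode all the metrics in one Euclidean feature map. At each level, candidates compete only against others with the same label, and the label captures what a limited number of bits can reveal about the features. The resulting loss of diversity is bounded by the decrease of a single potential, so the losses telescope.

\begin{proposition}[Aggregation]\label{p:agg}
$\gamma\le C\Phi$.
\end{proposition}

\begin{proposition}[Computation]\label{p:comp}
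A fractional selection of value at least $\Phi/2$ can be computed online from the covariance matrices in time polynomial in $N$ and $T$.
\end{proposition}

Running times count real arithmetic operations, evaluations of elementary functions, and uniform or Gaussian draws.

\section{Main Result}

\begin{theorem}\label{t:main}
There is a universal $c>0$ such that, for every centered Gaussian process in $\mathbb R^N$ with independent increments and $X(0)=0$, and for every schedule,
\[
c\,\gamma\le\OPT\le11\,\gamma .
\]
Moreover, a randomized algorithm that is given the covariances and the schedule runs in time polynomial in $N$ and $T$ and has value at least $c\cdot\OPT$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{p:round} to the fractional selection of Proposition~\ref{p:comp}. This gives a polynomial-time algorithm whose value $u$ satisfies
\[
\gamma\le C\Phi\le C'u\le C'\,\OPT\le11\,C'\gamma .
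\]
The first inequality is Proposition~\ref{p:agg} and the last is Proposition~\ref{p:upper}.
\end{proof}

\begin{corollary}\label{c:main}
Under the assumptions of Theorem~\ref{t:main}, the following hold.
\begin{enumerate}
\item[(a)] If a second such process has $\tilde\rho_{t_j}\ge\rho_{t_j}$ for all $j$, then on the same schedule $\OPT\le C\,\widetilde{\OPT}$.
\item[(b)] For $0<\alpha\le1$, replacing $n_j$ by $\max\{2,\lfloor n_j^\alpha\rfloor\}$ for all $1\le j<k$ leaves an optimal value of at least $c\sqrt\alpha\cdot\OPT$.
\item[(c)] If the $N$ processes are i.i.d.\ with variance $\sigma^2(t)$, then $\OPT\asymp\sum_{m:N_m\le N}2^{m/2}\sigma(s_m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) holds because $\gamma$ is monotone in the metrics.

For (b), take the integer $a$ with $2^{-a}\le\alpha<2^{1-a}$, and mark the new schedule by primes. Then $s'_m\ge s_{m+a}$ and $s_0'=T$. Given optimal sets $A'_m$, put $A_m=A'_{\max(m-a,0)}$. This shows $\gamma\le C2^{a/2}\gamma'$.

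For (c), distinct indices are at distance $\sqrt2\,\sigma(t)$, which gives the upper bound. Let $m_*=h-3$. If $m_*\ge1$, some $x$ lies outside $A_0\cup\dots\cup A_{m_*-1}$, and the term $m_*$ of the sum is at most $\sqrt2$ times the preceding term. If $m_*=0$, take $x\notin A_0$.
\end{proof}

\section{Discussion}

Theorem~\ref{t:main} says which differences between candidates can be exploited. Distinctions that take about $2^m$ bits to describe matter only to the extent that they appear while about $2^{2^m}$ candidates are still alive. By Corollary~\ref{c:main}(b), shrinking every shortlist to about its square root costs only a constant factor, whatever the correlations. By \cite{yang}, Corollary~\ref{c:main}(c) also evaluates greedy selection in the i.i.d.\ Gaussian case.

The theorem cannot be reduced to its best single stage. Take i.i.d.\ processes with $N=N_H$, $n_j=N_{H-j}$ for $0\le j\le H$, and $\sigma^2(s_m)=2^{-m}$ for $m\le H$. Then $\OPT\asymp\log\log N$. A rule that preselects $n_{j-1}$ candidates and makes its only informed choice at time $t_j$ earns $O(1)$, for every $j$.

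The model also covers some temporal dependence. Suppose final rewards and a stream of signals are centered and jointly Gaussian, with arbitrary dependence. The forecasts $X_x(t)=\E[\text{reward of }x\mid\text{signals up to }t]$ form a Gaussian martingale, so they have independent increments. The theorem applies to them provided that the survivors' forecasts are observed and that eliminations do not alter the signal stream.

We have not optimized the constants, and the proof gives a very small $c$ and a polynomial of high degree. The best constant achievable in polynomial time remains open, as does a characterization for non-Gaussian increments or unequal means.

\appendix
\section{Omitted Proofs and Comments}

We use two classical facts \cite[Chapter 2]{talbook} about a finite centered Gaussian family $(\xi_x)$ with canonical pseudometric $\rho$.
\begin{itemize}
\item \emph{Sudakov's minoration.} If there are $n$ indices at pairwise distance at least $\tau$, then $\E\max_x\xi_x\ge c\tau\sqrt{\log n}$.
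\item \emph{The majorizing measure theorem.} There are sets of indices $A_m$ with $|A_0|=1$ and $|A_m|\le N_m$ such that $\max_x\sum_m2^{m/2}\rho(x,A_m)\le C\,\E\max_x\xi_x$.
\end{itemize}
We also need a union bound. A standard normal $G$ satisfies $\E(G-u)_+\le e^{-u^2/2}$ for $u\ge0$. Hence, for at most $N_{m+1}$ centered Gaussians $\xi_l$ with standard deviations $\sigma_l\le\Delta$,
\begin{equation}\label{eq:union}
\E\max_l\big(\xi_l-2^{m/2+1}\sigma_l\big)_+\le\delta_m\Delta,
\qquad \delta_m=(4/e^2)^{2^m},\qquad \sum_{m\ge0}\delta_m<1 .
\end{equation}

\subsection{Proof of Proposition~\ref{p:round}}

First suppose that all coordinates of $X$ are observed. Put $P_m=N_m-1$ for $m\ge0$, and $P_{-1}=1$. The level-$h$ list consists of $P_h\le N^8$ independent samples from $\nu_h$. Once $Z^m$ is known, accept each entry $x$ of the level-$m$ list independently with probability $\nu_{m-1}(x)/(M_m\nu_m(x))$. The first $P_{m-1}$ accepted entries form the next list. If there are fewer, declare failure and output the fixed index $1$. If no failure occurs, output the single entry of the last list.

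Condition on $X$ and on the whole fractional selection. By induction, absent earlier failure, the level-$m$ list is i.i.d.\ with law $\nu_m$, and the number of accepted entries is $\mathrm{Bin}(P_m,1/M_m)$. So success is independent of $X$ and $(\nu_m)$, and has probability
\[
p=\prod_{m=0}^h\P\big(\mathrm{Bin}(P_m,1/M_m)\ge P_{m-1}\big).
\]
Every factor is positive. For large $m$ the binomial has mean of order $N_m^{3/4}$, while $P_{m-1}<N_m^{1/2}$, so the factor is $1-O(N_m^{-3/4})$ by Chebyshev's inequality. Thus $p\ge c$. Since $\E X_1(T)=0$, the value is $pu$.

This procedure respects the schedule. At time $t_j$ with $j<k$, take $m$ with $N_m\le n_j<N_{m+1}$. Then $s_{m+1}\le t_j$, so the level-$m$ list is known. Keep that list and the index $1$, and pad to size $n_j$ from $\Sigma_{j-1}$. This is possible because the lists are nested.

Finally, eliminated processes need not be observed. At each stage, sample the unobserved coordinates of the increment from their Gaussian conditional law given the observed ones. The completed process has the law of $X$, is independent of the other randomness used, and agrees with $X$ at the output. \qed

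\subsection{Proof of Proposition~\ref{p:upper}}

Take optimal sets $A_m$, and let $\pi_mx$ be a point of $A_m$ nearest to $x$ in $\rho_{s_m}$. Summation by parts gives
\[
X_x(T)=X_{\pi_0x}(T)+\sum_{m=0}^h\big(Z^m_x-Z^m_{\pi_mx}\big)+\sum_{m=1}^h\big(X_{\pi_mx}(s_m)-X_{\pi_{m-1}x}(s_m)\big).
\]
Put $x=x_*$. The first term has mean zero, because $A_0$ is a single point.

The set of survivors just after time $s_{m+1}$ contains $x_*$, has fewer than $N_{m+1}$ elements, and is independent of $Z^m$. Conditionally on this set, \eqref{eq:union} applies to the $m$-th term of the first sum. Its standard deviation at $x$ is at most $\rho_{s_m}(x,A_m)$.

The $m$-th term of the second sum ranges over at most $N_mN_{m-1}\le N_{m+1}$ Gaussians. Its standard deviation at $x$ is at most $\rho_{s_m}(x,A_m)+\rho_{s_{m-1}}(x,A_{m-1})$. Applying \eqref{eq:union} again, we get
$\E X_{x_*}(T)\le(4+2\sqrt2)\gamma+2\Delta\le11\gamma$. \qed

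\subsection{Proof of Proposition~\ref{p:key}}

The levels $m<14$ contribute at most $C\Delta$. Split the other levels into residue classes modulo $12$, and fix one class $m_1<\dots<m_I$. In this subsection, $Z^i,d_i,r_i$ stand for $Z^{m_i},d_{m_i},r_{m_i}$. Set
\[
L_i=2^{m_i},\qquad \ell_i=L_i/128,\qquad B_i=2^{\ell_i/32},\qquad K_i=2^{4\ell_i},
\]
and $\ell_0=\ell_1/4096$. Then $\ell_{i-1}=\ell_i/4096$, $B_i\le M_{m_i}$, and $\sqrt{B_i}\ge4$ is an even integer. The mass threshold in the definition of $r_i$ is $K_i^{-2}$. For a probability vector $\nu$ put
\[
S_i(\nu)=\sqrt{L_i}\int r_i\,d\nu,\qquad S=\sum_{i=1}^IS_i(\mu).
\]
The radii are always those defined by $\mu$. By \eqref{eq:diam}, it suffices to prove $\Phi\ge cS-C\Delta$.

\paragraph{Features.}
Since $d_i$ is a Hilbert pseudometric, the kernel $e^{-d_i^2/s^2}$ is positive semidefinite for each $s>0$. Multiply it by $\mathbf 1_{s<r_i(x)}\mathbf 1_{s<r_i(y)}$ and integrate over $s$. This shows that there are Euclidean vectors $\psi_i(x)$ with
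\[
\ip{\psi_i(x)}{\psi_i(y)}=\sqrt{L_i}\int_0^{\min(r_i(x),r_i(y))}e^{-d_i(x,y)^2/s^2}\,ds .
\]
In particular $|\psi_i(x)|^2=\sqrt{L_i}\,r_i(x)\le\sqrt{L_i}\,\Delta$. The function $r_i$ is $1$-Lipschitz for $d_i$, and $\int_0^\infty\min(1,d^2/s^2)\,ds=2d$. Therefore
\begin{equation}\label{eq:snow}
|\psi_i(x)-\psi_i(y)|^2\le5\sqrt{L_i}\,d_i(x,y).
\end{equation}
Write $\psi=(\psi_1,\dots,\psi_I)$, so that $\int|\psi|^2d\mu=S$.

\paragraph{Observations.}
Let $v$ have law $\nu$. An \emph{observation} is a finite-valued random variable $W$ defined jointly with $v$. We write $\nu_W$ for the conditional law of $v$ given $W$. The \emph{leakage} of $W$ is
\[
\lambda(W)=\log_2\sum_w\ \max_{x:\nu(x)>0}\P(W=w\mid v=x).
\]
If $W'$ has leakage at most $b$ conditionally on each value of $W$, the definition gives
\begin{equation}\label{eq:comp}
\lambda(W,W')\le\lambda(W)+b.
\end{equation}
This applies, in particular, if $\P(W'=w'\mid v,W)\le2^bp_W(w')$ for some probability vectors $p_W$. Define
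\begin{align*}
Q(\nu;a)&=\max\big\{\E|\E[\psi(v)\mid W]|^2:\ \lambda(W)\le a\big\},\\
R_j(\nu)&=\max\big\{\E|\E[\psi_j(v)\mid W]|^2:\ \nu_W\le K_j\nu\big\}.
\end{align*}
The constraint in $R_j$ is equivalent to $\P(W=w\mid v)\le K_j\P(W=w)$ for all $w$. One may think of $R_j(\nu)$ as the diversity that $\nu$ has lost for stage $j$.

Both maxima are attained. Indeed, the vectors $f_w=\P(W=w\mid v=\cdot)$ sum to the all-ones vector. The objectives and $2^{\lambda(W)}$ are sums of continuous, positively homogeneous functions of the $f_w$, and the constraint in $R_j$ puts each $f_w$ in a closed cone. By Carath\'eodory's theorem $N+2$ outcomes suffice, and compactness applies.

\begin{lemma}\label{l:init}
$R_j(\mu)\le(e^{-1}+K_j^{-1})S_j(\mu)$.
\end{lemma}

\begin{proof}
Suppose $\mu_W\le K_j\mu$. The set $\{y:d_j(x,y)<r_j(x)\}$ has $\mu$-mass less than $K_j^{-2}$, and hence $\mu_W$-mass at most $K_j^{-1}$. On this set, $\ip{\psi_j(x)}{\psi_j(y)}\le\sqrt{L_j}\,r_j(x)$. Outside it, $\ip{\psi_j(x)}{\psi_j(y)}\le e^{-1}\sqrt{L_j}\,r_j(x)$. Integrating both variables against $\mu_W$ gives $|\int\psi_j\,d\mu_W|^2\le(e^{-1}+K_j^{-1})S_j(\mu_W)$. Now take expectations.
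\end{proof}

\begin{lemma}\label{l:conv}
If $\lambda(W)\le3\ell_j$, then $\E|\E[\psi_j(v)\mid W]|^2\le R_j(\nu)+2^{1-\ell_j}\sqrt{L_j}\,\Delta$.
\end{lemma}

\begin{proof}
Let $\delta=2^{-\ell_j}$, and let $p$ be the probability vector $p(w)=2^{-\lambda(W)}\max_x\P(W=w\mid v=x)$. Call $w$ rare if $\P(W=w)<\delta p(w)$. Replace $W$ by a new symbol $\bot$ when it is rare, and also, independently, with probability $\delta$. Then $\delta\le\P(\bot)\le2\delta$.

The posterior at $\bot$ is at most $\nu/\delta$. Every other posterior is at most $2^{3\ell_j}\nu/\delta=K_j\nu$. So the new observation is admissible for $R_j(\nu)$. The replacement lowers the objective by at most $2\delta\max_x|\psi_j(x)|^2$.
\end{proof}

The next lemma is greedy selection with handicaps, chosen so that every entrant is equally likely to win.

\begin{lemma}[Fair Match]\label{l:fair}
Let $x_1,\dots,x_B$ be a list of indices, with $B=B_i$, and put $\tau_l=\min_{l'\ne l}d_i(x_l,x_{l'})$. There is a position $J$, uniform on $[B]$ and determined by a finite-valued function of $Z^i$ and independent randomness, such that
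\[
\E Z^i_{x_J}\ge c\sqrt{\log B}\,\Big(\frac1B\sum_l\tau_l-\frac{\Delta}{\sqrt B}\Big).
\]
\end{lemma}

\begin{proof}
Let $n=\sqrt B$. First consider $n$ centered jointly Gaussian variables $\xi_l$ at pairwise distance at least $\tau>0$. Minimize $F(b)=\E\max_l(\xi_l-b_l)$ subject to $\sum_lb_l=0$. Since $F(b)\ge-\min_lb_l$, a minimizer $b$ exists. Ties have probability zero, so $-\partial F/\partial b_l$ is the probability that $l$ attains the maximum. At the minimizer these probabilities are equal. The winner is therefore uniform, and the mean of its $\xi$-value is $F(b)$.

Let $\beta=-\min_lb_l$, so that $0\le\beta\le F(b)$. The numbers $b_l+\beta$ are nonnegative with mean $\beta$, so at least half of the $b_l$ are at most $\beta$. Sudakov's minoration on these indices gives $F(b)\ge c\tau\sqrt{\log(n/2)}-F(b)$. Hence $F(b)\ge c'\tau\sqrt{\log B}$. If $\tau=0$, an independent uniform winner satisfies the same bound.

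Now sort the list so that $\tau_1\ge\dots\ge\tau_B$, and cut it into $n$ consecutive groups of size $n$. Group $g$ is $\tau_{gn}$-separated. Choose a group uniformly and let $J$ be its winner. The claim follows from $n^{-1}\sum_g\tau_{gn}\ge B^{-1}\sum_{l>n}\tau_l\ge B^{-1}\sum_l\tau_l-\Delta/n$.
\end{proof}

\begin{lemma}[One Stage]\label{l:step}
For every $i$ and $\nu$ there is a random probability vector $\nu'$, a finite-valued function of $Z^i$, with $\E\nu'=\nu$ and $\nu'\le B_i\nu$, such that
\[
\bar q:=Q(\nu;3\ell_i)-\E Q(\nu';3\ell_{i-1})\ge0
\]
and
\begin{align}
\E\ip{\nu'}{Z^i}&\ge c\big(S_i(\nu)-R_i(\nu)\big)-C\Delta\sqrt{L_i/B_i},\label{eq:gain}\\
\sum_{j<i}\big(\E R_j(\nu')-R_j(\nu)\big)&\le\frac{\bar q}{16}+2\sum_{j<i}64^{\,j-i}\big(S_j(\nu)+\bar q\big).\label{eq:damage}
\end{align}
\end{lemma}

\begin{proof}
Write $\ell=\ell_i$ and $B=B_i$.

\emph{Step 1: the label.} Put $q=Q(\nu;3\ell)-Q(\nu;\ell)\ge0$. Let $a$ be the smallest maximizer of $Q(\nu;a)-qa/\ell$ over the integers in $[\ell,3\ell]$. Comparison with the value at $\ell$ gives $a\le2\ell$. Let $U$ be an observation attaining $Q(\nu;a)$, and put
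\[
g(U)=\E[\psi(v)\mid U],\qquad e=\psi(v)-g(U).
\]
Suppose $\lambda(U,W)\le a+b$ for an integer $0\le b\le\ell$. By orthogonality and the choice of $a$,
\begin{equation}\label{eq:reg}
\E|\E[e\mid U,W]|^2\le Q(\nu;a+b)-Q(\nu;a)\le qb/\ell .
\end{equation}

\emph{Step 2: the selection.} Independently of $Z^i$, draw $U$ from its marginal law, and then draw $v^1,\dots,v^B$ i.i.d.\ from $\nu_U$. Apply Lemma~\ref{l:fair} to this list and set $v=v^J$. Given $U$ and the list, $J$ is uniform, so $(v,U)$ has the same law as in Step 1.

There are finitely many possible lists. Let $Y$ collect the finite-valued functions of $Z^i$ used for all of them, and put $\nu'=\nu_Y$. Then $\E\nu'=\nu$. Given $Y$, the index $v$ is independent of $Z^i$, so $\E\ip{\nu'}{Z^i}=\E Z^i_v$.

The variable $Y$ is independent of $U$ and the list. Since $v$ belongs to the list, $\P(v=x\mid U,Y)\le B\nu_U(x)$. Consequently
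\begin{equation}\label{eq:Y}
\nu'\le B\nu,\qquad \P(Y=y\mid v,U)\le B\,\P(Y=y).
\end{equation}
In particular $\lambda(Y)\le\ell/32$. Follow $Y$ by an observation attaining $Q(\nu_Y;3\ell_{i-1})$. By \eqref{eq:comp}, the pair has leakage at most $\ell/32+3\ell_{i-1}\le\ell$. Hence $\E Q(\nu';3\ell_{i-1})\le Q(\nu;\ell)$, which means $\bar q\ge q\ge0$.

\emph{Step 3: the gain.} Let $v^*$ be a $d_i$-nearest neighbor of $v^1$ among $v^2,\dots,v^B$. Then $\P(v^*=y\mid v^1,U)\le B\nu_U(y)$. So $(U,v^*)$, viewed as an observation of $v^1$, has leakage at most $3\ell$. Conditional expectation minimizes mean square error, so \eqref{eq:snow} and Lemma~\ref{l:conv} give
\begin{align*}
5\sqrt{L_i}\,\E d_i(v^1,v^*)&\ge\E|\psi_i(v^1)-\psi_i(v^*)|^2
\ge S_i(\nu)-\E|\E[\psi_i(v^1)\mid U,v^*]|^2\\
&\ge S_i(\nu)-R_i(\nu)-2^{1-\ell}\sqrt{L_i}\,\Delta .
\end{align*}
The list is exchangeable and $\log_2B=L_i/4096$. Lemma~\ref{l:fair} now yields \eqref{eq:gain}.

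\emph{Step 4: the loss of diversity.} For each $j<i$, generate from $(v,Y)$, with fresh randomness, an observation $W_j$ that attains $R_j(\nu_Y)$ conditionally on $Y$. Thus
\begin{equation}\label{eq:W}
\P(W_j=w\mid v,U,Y,W_1,\dots,W_{j-1})\le K_j\,\P(W_j=w\mid Y).
\end{equation}
Let $\mathcal G_j=\sigma(Y,W_j)$, and let $g_j,e_j$ be the $j$-th blocks of $g,e$. Then
\begin{equation}\label{eq:three}
\E R_j(\nu')=\E|\E[g_j(U)\mid\mathcal G_j]|^2+2\,\E\ip{\E[g_j(U)\mid\mathcal G_j]}{e_j}+\E|\E[e_j\mid\mathcal G_j]|^2 .
\end{equation}
Averaging \eqref{eq:W} gives $\P(W_j=w\mid U,Y)\le K_j\P(W_j=w\mid Y)$. By Bayes' rule and the independence of $U$ and $Y$,
\begin{equation}\label{eq:U}
\P(U=u\mid\mathcal G_j)\le K_j\,\P(U=u).
\end{equation}
We bound the three terms of \eqref{eq:three} in turn.

For the first term, consider $\tilde\nu=\sum_u\P(U=u\mid\mathcal G_j)\,\nu_{U=u}$. This random probability vector takes finitely many values and has mean $\nu$, so it is the posterior of some observation. By \eqref{eq:U} it is at most $K_j\nu$. Also $\int\psi_j\,d\tilde\nu=\E[g_j(U)\mid\mathcal G_j]$. The first term is therefore at most $R_j(\nu)$.

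For the second term, draw $U'$ from the conditional law of $U$ given $\mathcal G_j$, with fresh randomness. The term equals $2\E\ip{g_j(U')}{\E[e_j\mid U,U']}$. Since $U'$ has the law of $U$, we have $\E|g_j(U')|^2\le S_j(\nu)$. By \eqref{eq:U}, $\P(U'=u\mid v,U)\le K_j\P(U=u)$, so $\lambda(U,U')\le a+4\ell_j$. By Cauchy--Schwarz and \eqref{eq:reg}, the term is at most
\[
2\sqrt{S_j(\nu)\cdot4q\ell_j/\ell}\le2\cdot64^{\,j-i}\big(S_j(\nu)+q\big).
\]

We bound the third terms together. By \eqref{eq:comp}, \eqref{eq:Y} and \eqref{eq:W},
\[
\lambda(U,Y,W_1,\dots,W_{i-1})\le a+\ell/32+4\sum_{j<i}\ell_j\le a+\ell/16 .
\]
Jensen's inequality and \eqref{eq:reg} give
\[
\sum_{j<i}\E|\E[e_j\mid\mathcal G_j]|^2\le\E|\E[e\mid U,Y,W_1,\dots,W_{i-1}]|^2\le q/16 .
\]
Summing \eqref{eq:three} over $j<i$ and using $q\le\bar q$ proves \eqref{eq:damage}.
\end{proof}

\paragraph{Conclusion.}
Start from $\nu^{(I)}=\mu$. For $i=I,\dots,1$, obtain $\nu^{(i-1)}$ from $\nu^{(i)}$ by Lemma~\ref{l:step}, and call the associated quantity $\bar q_i$. These vectors take finitely many values and form a martingale as $i$ decreases. In particular $\E S_j(\nu^{(i)})=S_j(\mu)$. The quantities $\bar q_i$ telescope:
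\[
\sum_i\E\bar q_i\le Q(\mu;3\ell_I)\le S .
\]
Sum \eqref{eq:damage} over $i$, and use Lemma~\ref{l:init} and $\sum_{n\ge1}64^{-n}=1/63$. We obtain
\[
\sum_j\E R_j(\nu^{(j)})\le\Big(e^{-1}+2^{-512}+\frac1{16}+\frac4{63}\Big)S\le\frac S2 .
\]

Put $\nu_m=\nu^{(i)}$ for $m_i\le m<m_{i+1}$, where $m_0=-1$ and $m_{I+1}=h+1$. This is a fractional selection, because $B_i\le M_{m_i}$. Levels outside the chosen class are independent of it and contribute zero. By the martingale property and \eqref{eq:gain}, its value is
\[
\sum_i\E\ip{\nu^{(i-1)}}{Z^i}\ge\frac{cS}2-C\Delta\sum_i\sqrt{L_i/B_i}\ge\frac{cS}2-C'\Delta .
\]
This proves Proposition~\ref{p:key}. \qed

\subsection{Proof of Proposition~\ref{p:agg}}

Consider sequences $D=(D_m)_{0\le m\le h}$ of nonempty subsets of $[N]$, with $|D_m|=1$ for $m\le3$ and $|D_m|\le N_{m-3}$ for $m\ge4$. Let $\pi_mx$ be a $d_m$-nearest point of $D_m$ to $x$, and define
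\[
b_D(x)=\sum_m2^{m/2+1}d_m(x,D_m),\qquad X^D_x=\sum_mZ^m_{\pi_mx}.
\]

\emph{Step 1: a random sequence that is good for every index.} Fix $\mu$, and let $D_m$ consist of the permitted number of independent samples from $\mu$. For $m\ge4$ we have $N_m^{-1/16}=1/N_{m-4}$. Hence $d_m(x,D_m)\le r_m(x)$ except with probability at most $e^{-N_{m-4}}$. By Proposition~\ref{p:key} and \eqref{eq:diam}, some $D$ has $\int b_D\,d\mu\le C\Phi$. The minimax theorem for finite games now gives a distribution on sequences $D$, with expectation $\bar\E$, such that
\begin{equation}\label{eq:mm}
\bar\E\,b_D(x)\le C\Phi\qquad\text{for every }x.
\end{equation}

\emph{Step 2: greedy selection within cells.} Fix $D$. For $-1\le m\le h$, partition $[N]$ into cells according to the value of $(\pi_0x,\dots,\pi_mx)$. There is one cell for $m=-1$, and there are at most $\prod_{l\le m}|D_l|\le M_m$ cells for $m\ge0$. Let $\Gamma_m$ contain, from each cell, the smallest index that maximizes $\sum_{l>m}Z^l_{\pi_lx}-b_D(x)$.

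The quantity $Z^m_{\pi_mx}$ is constant on each level-$m$ cell, so $\Gamma_{m-1}\subset\Gamma_m$. As $|\Gamma_m|\le M_m$, the uniform distributions on these sets form a fractional selection. Its output $x_*$ maximizes $X^D_x-b_D(x)$ over all $x$.

The set $\Gamma_m$ contains $x_*$ and is independent of $Z^m$. Apply \eqref{eq:union} to the variables $Z^m_{\pi_mx}-Z^m_x$ with $x\in\Gamma_m$, and sum over $m$. This gives
\begin{equation}\label{eq:cell}
\E\max_x\big(X^D_x-b_D(x)\big)\le\E X_{x_*}(T)+\Delta\le\Phi+\Delta .
\end{equation}

\emph{Step 3: averaging.} The family $\bar X_x=\bar\E X^D_x$ is centered Gaussian. Let $\bar\rho$ be its canonical pseudometric. Jensen's inequality, \eqref{eq:mm} and \eqref{eq:cell} give $\E\max_x\bar X_x\le C\Phi$. By the majorizing measure theorem, there are sets $\bar A_m$ with $|\bar A_0|=1$, $|\bar A_m|\le N_m$ and
\[
\max_x\sum_m2^{m/2}\bar\rho(x,\bar A_m)\le C\Phi .
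\]
Fix $m\le h$ and let $\xi_y=\bar\E\sum_{l\ge m}Z^l_{\pi_ly}$. This is the conditional expectation of $\bar X_y$ given $(Z^l)_{l\ge m}$. Hence
\[
\|\xi_x-\xi_y\|_{L^2}\le\bar\rho(x,y),\qquad \|X_x(s_m)-\xi_x\|_{L^2}\le\sum_{l\ge m}\bar\E\,d_l(x,D_l).
\]
For each $y\in\bar A_m$, choose an index $z$ minimizing $\|X_z(s_m)-\xi_y\|_{L^2}$. Then $\rho_{s_m}(x,z)\le2\|X_x(s_m)-\xi_y\|_{L^2}$ for all $x$. The set $A_m$ of chosen indices therefore satisfies
\[
\rho_{s_m}(x,A_m)\le2\bar\rho(x,\bar A_m)+2\sum_{l\ge m}\bar\E\,d_l(x,D_l).
\]
Multiply by $2^{m/2}$ and sum over $m$. Since $\sum_{m\le l}2^{m/2}\le4\cdot2^{l/2}$, the last terms add up to at most $4\,\bar\E\,b_D(x)$. By \eqref{eq:mm}, $\gamma\le C\Phi$. \qed

\subsection{Proof of Proposition~\ref{p:comp}}

Assume $\Delta>0$, since otherwise $\Phi=0$. Let $V_m(\nu,y)$ be the supremum of $\E\ip{\nu_{-1}}{y+Z^m+\dots+Z^0}$ over the continuations of a fractional selection from $\nu_m=\nu$, and let $V_{-1}(\nu,y)=\ip\nu y$. Since $M_h>N$, we have $\Phi=V_h(\text{uniform},0)$.

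Write $\mathcal C_m(\nu)$ for the set of probability vectors $w\le M_m\nu$, and put $\osc(g)=\max_xg_x-\min_xg_x$. For a small constant $\varepsilon>0$, set
\[
\beta=\frac{\varepsilon}{h+1},\qquad \eta_m=\frac{\beta}{M_m^2\Delta\ln N},\qquad J_m=\big\lceil(M_m\ln N/\beta)^2\big\rceil .
\]
We define two procedures recursively, starting from $\textsc{Price}_{-1}(\nu,y)=y$.
\begin{itemize}
\item $\textsc{Loop}_m(\nu,y')$. For $b=1,\dots,J_m$, let $w_b$ maximize $\eta_m\ip w{g_1+\dots+g_{b-1}}-\sum_xw_x\ln w_x$ over $\mathcal C_m(\nu)$. Then call $g_b=\textsc{Price}_{m-1}(w_b,y')$ with fresh randomness.
\item $\textsc{Price}_m(\nu,y)$. Simulate $Z^m$ and run $\textsc{Loop}_m(\nu,y+Z^m)$. Let $\bar g$ be the average of the $g_b$. Choose $\theta\in[\min\bar g,\max\bar g]$ to minimize $\theta+M_m\ip\nu{(\bar g-\theta)_+}$. Return $g=\theta\mathbf 1+M_m(\bar g-\theta)_+$.
\end{itemize}
The fractional selection starts from the uniform vector. When the real $Z^m$ arrives, it runs $\textsc{Loop}_m(\nu_m,\sum_{l\ge m}Z^l)$ and sets $\nu_{m-1}=w_b$ for a uniformly random $b$. Let $u_m(\nu,y)$ be the value of this rule, started at level $m$ from $\nu$ with accumulated scores $y$.

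By linear programming duality, the returned vector satisfies
\begin{equation}\label{eq:dual}
\ip{\tilde\nu}g\ge\max_{w\in\mathcal C_m(\tilde\nu)}\ip w{\bar g}
\end{equation}
for every probability vector $\tilde\nu$, with equality at $\tilde\nu=\nu$. The loop is follow-the-regularized-leader with the entropy regularizer. Its standard regret bound \cite[Theorem 2.11]{ss} holds for any sequence $g_b$ and is unchanged by adding constants to the $g_b$. It states that
\begin{equation}\label{eq:regret}
\max_{w\in\mathcal C_m(\nu)}\ip w{\bar g}\le\frac1{J_m}\sum_b\ip{w_b}{g_b}+\frac{\ln N}{\eta_mJ_m}+\frac{\eta_m}{J_m}\sum_b\osc(g_b)^2 .
\end{equation}

Put $H_m(y)=\E\osc(y+Z^m+\dots+Z^0)^2$. We claim that $g=\textsc{Price}_m(\nu,y)$ satisfies
\begin{align}
\E\ip{\tilde\nu}g&\ge V_m(\tilde\nu,y)\quad\text{for every }\tilde\nu,\label{eq:i1}\\
\E\osc(g)^2&\le(M_0\cdots M_m)^2H_m(y),\label{eq:i2}\\
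\E\ip\nu g&\le u_m(\nu,y)+(m+1)\beta\Big(\Delta+\frac{H_m(y)}{\Delta\ln N}\Big).\label{eq:i3}
\end{align}
All three hold for $m=-1$. Assume them for $m-1$.

For \eqref{eq:i1}, condition on $Z^m$ and take any $w\in\mathcal C_m(\tilde\nu)$. By \eqref{eq:dual} and induction, $\E[\ip{\tilde\nu}g\mid Z^m]\ge V_{m-1}(w,y+Z^m)$. Maximize over $w$ and take expectations.

For \eqref{eq:i2}, use $\osc(g)\le M_m\osc(\bar g)$, convexity of $\osc^2$, and $\E H_{m-1}(y+Z^m)=H_m(y)$.

For \eqref{eq:i3}, combine equality in \eqref{eq:dual} with \eqref{eq:regret}. By induction, the first term on the right of \eqref{eq:regret} has mean at most $u_m(\nu,y)+m\beta(\Delta+H_m(y)/(\Delta\ln N))$. The second is at most $\beta\Delta$. Since $M_0\cdots M_{m-1}\le M_m$, the third has mean at most $\beta H_m(y)/(\Delta\ln N)$.

The Gaussian maximal inequality gives $H_h(0)\le C\Delta^2\ln N$. So \eqref{eq:i1} and \eqref{eq:i3} at level $h$ show that the rule has value at least $\Phi-C\varepsilon\Delta$. By \eqref{eq:diam}, this is at least $\Phi/2$ for a suitable universal $\varepsilon$.

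It remains to bound the running time. Each $w_b$ has the form $\min\{M_m\nu,\ \kappa\exp(\eta_m\sum_{b'<b}g_{b'})\}$ for a scalar $\kappa$. Both $\kappa$ and $\theta$ can be found by sorting. Since $h\le3+\log_2\log_2N$, the number of recursive calls is at most $O(h^2)$ times
\[
\prod_{m=0}^hJ_m\le\big(2\beta^{-2}\ln^2N\big)^{h+1}M_h^4\le N^{8+o(1)} .
\]
Each call, apart from its subcalls, takes polynomial time. \qed

\end{document}
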